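# Who Arrived at Time $j$? Sharp Risk Bounds for Reverse and Partial Reconstruction on Random Recursive Trees

Claude

*Autonomous unpublished manuscript*

The arrival time of the $j$-th vertex of a uniform random recursive tree cannot be estimated with vanishing relative error. We study the reverse task: given the unlabelled tree, point to a vertex that arrived as close as possible to time $j$. For affine attachment with any fixed parameter $a\in(-1,\infty]$, the relative error now vanishes as $j\to\infty$. We find the optimal risk up to a factor $1+o(1)$, uniformly in the tree size $n\ge j$. With the same precision, we find the least expected proportion of inverted pairs in a list of $K$ vertices chosen by the statistician, for $(\ln n)^7\le K=o(n)$. Neither asymptotic formula depends on $a$.

## 1 Introduction

### 1.1 Overview and Motivation

A random recursive tree grows one vertex at a time, and its final shape keeps only part of the information about this growth. Let $\sigma(v)$ be the arrival time of vertex $v$, and let $\hat\sigma$ be an estimate of this permutation. Write $\tau=\sigma^{-1}$ and $\hat\tau=\hat\sigma^{-1}$.

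Briend et al. [2] bounded a global risk for this problem. Counathe [5] then considered individual ranks. For uniform attachment, and for affine attachment with $a\geq0$, he showed that every label-invariant estimator satisfies
$$\mathbb E|\hat\sigma\circ\tau(j)-j|+\mathbb E|\hat\sigma\circ\tau(2j)-2j|\ge j/6,\qquad 2\le j\le n/2 .$$
For uniform attachment, Bäumler, Briend and Jorritsma [1] proved that an error of order $j$ is unavoidable at each single rank. They also gave an estimator attaining this order.

These results measure where the true $j$-th vertex is placed. Composing the permutations the other way gives the *reverse risk*
$$Q_j(\hat\sigma):=\mathbb E|\sigma\circ\hat\tau(j)-j|,$$
which measures when the vertex placed $j$-th really arrived. This is the relevant loss if one wants, for instance, to find a patient infected at a given stage of an epidemic. Summed over all ranks, the two risks are equal. Does the lower bound of order $j$ hold for $Q_j$ as well?

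It does not. Let $\Gamma_m$ be a Gamma variable with shape $m$ and scale 1, and set
$$G(\lambda):=\min_{m\in\{1,2,\dots\}}\mathbb E|\Gamma_m-\lambda| .$$
We prove that as $j\to\infty$, uniformly in $n\ge j$,
$$\boxed{\inf_{\hat\sigma}Q_j(\hat\sigma)\sim\frac j\kappa\,G\Big(\kappa\Big(1-\frac jn\Big)\Big),\qquad \kappa=\frac{\ln j}{\ln\ln j}.}$$
This is asymptotic to $j\sqrt{2\ln\ln j/(\pi\ln j)}$ when $j=o(n)$, and equals $n\ln\ln n/\ln n$ when $j=n$. Theorems 3.5 and 3.6 treat, more generally, any set of $o(j)$ ranks in $[j/2,j]$. In particular, the reverse analogue of the two-rank bound above is false.

In Section 4 no ranks are prescribed. The statistician chooses $K$ distinct vertices and lists them in their presumed order of arrival. Let $I^*_{n,K}$ be the least possible expected proportion of inverted pairs in the list. For $(\ln n)^7\le K=o(n)$, Theorems 4.1 and 4.2 give
$$\boxed{I^*_{n,K}\sim\frac{3}{\sqrt\pi}\,\frac{\sqrt{\ln\Lambda}}{\Lambda^{3/2}},\qquad\Lambda=\ln\frac nK .}$$

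Both upper bounds use rare vertices that have many ancestors with comparable subtree sizes. The arrival time of such a vertex is a sum of many waiting times, so it concentrates. The lower bounds show that no other feature of the tree does better.

To our knowledge, neither quantity has been studied before. Root finding [3] asks who arrived at time 1. Crane and Xu [6] and Cantwell et al. [4] compute or sample the conditional law of the history, which is our starting point. The subtree sizes of several ancestors are already used for dating in [1]. Sreedharan et al. [9] trade accuracy against the number of compared pairs, allowing arbitrary partial orders where we require a list.

### 1.2 Notations

Fix $a\in(-1,\infty]$, and set $\gamma=1/(2+a)\in[0,1)$ and $\theta=1-\gamma$. The tree $T_2$ is an edge. Each new vertex attaches to an existing vertex $v$ with probability proportional to the *weight* $\theta+\gamma(d_v-1)$, where $d_v$ is the degree of $v$. For finite $a$ this weight is $\gamma(d_v+a)$. The cases $a=\infty$ and $a=0$ are uniform and preferential attachment. The total weight of $T_q$ is $q-2\gamma$.

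We observe $T_n$ with arbitrary labels. Estimators may be randomized and are label-invariant, meaning that relabelling the input relabels the output in distribution. We may therefore take the labelling to be uniformly random. An ordering estimator may output any permutation.

We call $\tau(1)$ and $\tau(2)$ the *roots*. Deleting the edge between them leaves two rooted trees, the smaller of which has size $n_*$. Parents and ancestors refer to this forest. Let $N_v$ be the size of the subtree of $v$, including $v$. Write $u\preceq v$ if $u$ is a non-root vertex that equals $v$ or is an ancestor of $v$. For $R\ge1$, define
$$\mu(v)=\sum_{u\preceq v}\frac1{N_u},\qquad \nu_R(v)=\sum_{u\preceq v}\min\Big(1,\frac{RN_v}{N_u}\Big),\qquad A_R(v)=\{u\preceq v:N_u\le RN_v\}.$$
Then $\nu_1(v)=N_v\mu(v)$, and
$$|A_R(v)|\le\nu_R(v),\qquad \sum_{u\preceq v,\ u\notin A_R(v)}\frac1{N_u}\le\frac{\nu_R(v)}{RN_v}.\tag{1}$$

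Let $\mathcal F$ be generated by the observed tree, the labels of the two roots, and the internal randomness of the estimator. Let $B_{k,m}$ be a Beta$(k,m)$ variable. For $x\in(0,1]$, put
$$r_k(x)=\inf_{m\in\{1,2,\dots\}}\mathbb E|B_{k,m}-x|,\qquad \rho_k(x)=\frac xk\,G\big(k(1-x)\big).$$
Positive constants $c,C$, and the constants and rates implicit in $O(\cdot)$ and $o(\cdot)$, may depend on $a$.

### 1.3 Ordering Procedures

Root the observed tree at a centroid, that is, a vertex whose removal leaves components of size at most $n/2$. Let $\hat N_v$ be the resulting subtree sizes. Let $\hat\mu(v)$ be the sum of $1/\hat N_u$ along the path from $v$ (included) to the centroid (excluded). Sorting by decreasing $\hat N_v$ gives the Jordan ordering of [2, 5], and we write $\mathcal C_K$ for its first $K$ vertices. All ties and arbitrary choices of vertices are resolved uniformly at random.

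Given a large number $s$ and a target $x\in(0,1]$, set
$$k=\Big\lfloor\frac{s}{\ln s+\sqrt{\ln s}}\Big\rfloor,\qquad b=\Big\lceil\frac1{x\ln s}\Big\rceil .$$
Define an integer $m\geq1$ as follows.

- If $b=1$, then $m$ attains the infimum $r_k(x)$. Such an $m$ exists by Lemma 3.3.
- If $b\ge2$, put $w=-\ln(1-x)$. Then $m$ is the least positive integer with $S(m):=\sum_{i=0}^{k-1}(m+ib)^{-1}\le w$.

Let $M=m+kb$. A vertex $v$ is an *$(s,x)$-witness* if its path to the centroid begins with vertices $v=u_0,u_1,\dots,u_k$ such that
$$m+ib\le\hat N_{u_i}<m+(i+1)b\quad(0\le i<k),\qquad \hat\mu(u_k)\le 2k^{1/3}/M .\tag{2}$$

Given $K$ pairs $(s_i,x_i)$, the *witness rule* selects $K$ distinct vertices in turn. It takes for $v_i$ an unused $(s_i,x_i)$-witness if there is one, and an unused vertex of $\mathcal C_K$ otherwise. The rule is label-invariant and does not use $a$.

The following variant of the root-to-centroid comparison in [2] relates the observed quantities to the true ones.

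**Lemma 1.1.** *Let $\Pi$ be the shortest path containing both roots and the chosen centroid.*

1. *A vertex outside $\Pi$ has the same parent and subtree under both rootings.*
2. *Every $v\in\Pi$ has $N_v\geq n_*$ and $\hat N_v\ge n_*$. If $v$ is not a root, then $N_v\ge n/2$.*
3. *Every vertex satisfies $\mu(v)\le\hat\mu(v)+2|\Pi|/n$ and $|\mu(v)-\hat\mu(v)|\le|\Pi|/n_*$.*

*Proof.* Outside $\Pi$, the parent under either rooting is the neighbour towards $\Pi$. A non-root vertex of $\Pi$ has the centroid in its true subtree, so this subtree has size at least $n/2\geq n_*$. Seen from the centroid, the subtree of any vertex of $\Pi$ contains a whole tree of the forest. Finally, the sums $\mu(v)$ and $\hat\mu(v)$ differ only in their terms on $\Pi$. □

## 2 Combinatorics Preliminaries

A *planted tree* grows from one vertex, with weight $\theta+\gamma d$ given to a vertex that has $d$ children. Its total weight at size $m$ is $m-\gamma$.

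The probability of a given planted recursive tree is a product of one factor per vertex, depending on its number of children, divided by a function of $m$. Hence the branches of the root partition $\{2,\dots,m\}$ exchangeably. Given this partition, the branches are independent planted trees. The two trees of our forest are also planted trees, given their sizes.

Write $(z)_r=z(z+1)\cdots(z+r-1)$ and
$$h(m)=\frac{(\theta)_{m-1}}{(m-1)!}=\prod_{i=1}^{m-1}\Big(1-\frac\gamma i\Big).$$
The function $h$ is nonincreasing and of order $m^{-\gamma}$. The next lemma iterates a classical formula for the Chinese restaurant process [8].

**Lemma 2.1.** *Let $m>l_1>\dots>l_k\ge1$. In a planted tree of size $m$, consider descending paths that start at a child of the root and have successive subtree sizes $l_1,\dots,l_k$. Their expected number is*
$$\frac{h(l_k)}{h(m)}\prod_{i=1}^k\frac\theta{l_i}.$$

*Proof.* The branch of the second vertex and the rest of the tree form a Pólya urn with initial weights $\theta$ and $1$. This branch therefore has size $l$ with probability
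$$\binom{m-2}{l-1}\frac{(\theta)_{l-1}(m-1-l)!}{(\theta+1)_{m-2}}=\frac{\theta h(l)}{(m-1)h(m)}.$$
By exchangeability, the expected number of branches of size $l$ is $(m-1)/l$ times this probability. This proves the case $k=1$. Iterating inside the branches gives the general case. □

**Lemma 2.2.** *For $J>0$, $R\ge1$ and $\xi\ge0$, with the sum taken over non-root vertices,*
$$\mathbb E\sum_{v:\,N_v\ge J}e^{\xi\nu_R(v)}\le\frac nJ\exp\big(\xi+(e^\xi-1)(1+\ln R)\big).$$

*Proof.* Consider a planted tree of size $m$. Fix $l<m$ and put $f(i)=\exp(\xi\min(1,Rl/i))$. Summing Lemma 2.1 over all possible sets of ancestor sizes gives
$$\mathbb E\sum_{v:\,N_v=l}e^{\xi\nu_R(v)}=e^\xi\,\frac{\theta h(l)}{l\,h(m)}\prod_{i=l+1}^{m-1}\Big(1+\frac{\theta f(i)}i\Big).$$
For $\xi=0$, the right side telescopes to $\theta(m-\gamma)/((l-\gamma)(l+1-\gamma))$. For general $\xi$, the product is larger by a factor of at most $\exp\sum_{i>l}(f(i)-1)/i$. By convexity of the exponential,
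$$\sum_{i>l}\frac{f(i)-1}i\le(e^\xi-1)\int_l^\infty\min\Big(1,\frac{Rl}y\Big)\frac{dy}y=(e^\xi-1)(1+\ln R).$$
Moreover,
$$\sum_{l\ge J}\frac{\theta(m-\gamma)}{(l-\gamma)(l+1-\gamma)}\le\frac{\theta m}{\lceil J\rceil-\gamma}\le\frac mJ .$$
Adding the contributions of the two trees proves the lemma. □

Fix $\alpha>0$, let $1\le R\le s^3$, and take $e^\xi=s/(\ln s)^2$. As $s\to\infty$, Markov's inequality gives, uniformly in $n$ and $J$,
$$\boxed{\mathbb E\,\#\{v:N_v\ge J,\ \nu_R(v)>\alpha s/\ln s\}\le\frac nJ\,e^{-(\alpha+o(1))s}.}\tag{3}$$

We also have, for $0<\varepsilon<1/2$,
$$\mathbb E|\Pi|\le4,\qquad\mathbb P(n_*\le\varepsilon n)\le C\varepsilon^\theta.\tag{4}$$
The first bound follows from Lemma 1.1 and from Lemma 2.2 with $\xi=0$ and $J=n/2$. For the second, the two trees form a Pólya urn with initial weights $(\theta,\theta)$. Each has size $l\le n/2$ with probability $(n-2)!\,h(l)h(n-l)/(2\theta)_{n-2}\le Cn^{-\theta}l^{\theta-1}$, and we sum over $l\leq\varepsilon n$.

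**Lemma 2.3.** *There are constants $c,C$ with the following property. Let $M$ be an integer with $C\le M\le n/C$, and let $q=\lfloor n/M\rfloor$. With probability at least $1-Ce^{-cq}$, at least $cq$ non-root leaves $z$ of $T_q$ satisfy $M\le N_z\le2M$ in $T_n$.*

*Proof.* Let $Y_r$ be the number of leaves of $T_r$. It increases by one unless the new vertex attaches to a leaf, in which case it is unchanged. The latter event has probability $\theta Y_r/(r-2\gamma)\le Y_r/r$. Comparing the last $\lfloor q/2\rfloor$ steps with fair coin tosses gives $\mathbb P(Y_q<q/8)\le Ce^{-cq}$.

Condition on $T_q$, and assign each later vertex to its nearest ancestor in $T_q$. The resulting counts form a Pólya urn. They are thus conditionally multinomial, with $n-q$ trials and probabilities $Z_u/Z$. Here the $Z_u$ are independent Gamma variables whose shapes are the weights in $T_q$, and $Z$ is their sum. Leaves have shape $\theta$.

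By Chernoff's bound, outside an event of probability $Ce^{-cq}$, we have $|Z/q-1|\le0.01$ and at least $c'q$ non-root leaves have $Z_z\in[1.4,1.6]$. Condition on such values of $(Z_u)$. For each of these leaves, $N_z-1$ is binomial with mean in $[1.3M,1.7M]$. Each of the events $\{N_z<M\}$ and $\{N_z>2M\}$ then has probability at most $1/10$.

Multinomial counts are negatively associated, so Hoeffding's inequality applies to each of these two families of events [7]. Outside probability $Ce^{-cq}$, each family removes at most a quarter of these leaves. □

## 3 Reverse Risk

### 3.1 Context

Independently of everything else, draw $n-2$ standard exponential variables and sort them. For a non-root vertex $v$, let $t_v$ be the $(\sigma(v)-2)$-th smallest. Put $t_v=0$ at the roots, and let $U_v=1-e^{-t_v}$. The next lemma is a continuous form of the description of histories in [4, 6].

**Lemma 3.1.** *Given $\mathcal F$, we have $t_v=\sum_{u\preceq v}E_u/N_u$ for all $v$, where the $E_u$ are independent standard exponential variables. In particular, $\mathbb E[t_v\mid\mathcal F]=\mu(v)$.*

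*Proof.* The probability of a history depends only on the final degrees. Given $\mathcal F$, the order of the non-root vertices is therefore uniform among orders in which parents precede children. So $(t_v)$ has density proportional to $\exp(-\sum_vt_v)$ on the set where each $t_v$ exceeds the time $t_{p(v)}$ of its parent. It remains to note that $\sum_vt_v=\sum_vN_v(t_v-t_{p(v)})$. □

Given $\mathcal F$ and $\sigma$, the variable $U_v$ of a non-root vertex has law Beta$(\sigma(v)-2,\,n+1-\sigma(v))$. Its mean and variance give the following bounds, which also hold at the roots:
$$\mathbb E[nU_v\mid\mathcal F,\sigma]\le\sigma(v),\qquad \mathbb E\big[|nU_v-\sigma(v)|\;\big|\;\mathcal F,\sigma\big]\le4\sqrt{\sigma(v)}.$$
By concavity of the square root, any $\mathcal F$-measurable vertex $v$ and any rank $i$ satisfy
$$\Big|\,\mathbb E|nU_v-i|-\mathbb E|\sigma(v)-i|\,\Big|\le4\sqrt i+\frac2{\sqrt i}\,\mathbb E|\sigma(v)-i| .\tag{5}$$

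The lower bound rests on the next lemma. It shows that among paths with at most $k$ vertices, those with $k$ consecutive subtree sizes are optimal for every target.

**Lemma 3.2.** *Let $l_1>\dots>l_d\ge1$ be integers, with $1\le d\le k$. The law of $1-\exp(-\sum_{i\le d}E_i/l_i)$ is a mixture of the laws Beta$(k,m)$, $m=1,2,\dots$. If the $l_i$ are $m+k-1,\dots,m$, it is exactly Beta$(k,m)$.*

*Proof.* Let $V_i=1-\exp(-\sum_{r\le i}E_r/l_r)$ and $l_{d+1}=0$. On $\{0<v_1<\dots<v_d<1\}$, the joint density of the $V_i$ is proportional to $\prod_i(1-v_i)^{l_i-l_{i+1}-1}$. All exponents are nonnegative integers.

Substitute $v_d=u$ and $v_i=\beta_iu$ for $i<d$. The Jacobian is $u^{d-1}$, and
$$1-\beta_iu=(1-\beta_i)+\beta_i(1-u).$$
After integrating over the $\beta_i$, the density of $V_d$ is $u^{d-1}$ times a polynomial in $1-u$ with nonnegative coefficients. Since
$$u^{d-1}=u^{k-1}\Big(\sum_{r\ge0}(1-u)^r\Big)^{k-d},$$
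this density is a nonnegative combination of the functions $u^{k-1}(1-u)^{m-1}$. For consecutive sizes, all exponents but the last vanish, which gives the second claim. □

**Lemma 3.3.** *The function $G$ is positive and continuous, $G(0)=1$, and $G(\lambda)\sim\sqrt{2\lambda/\pi}$ as $\lambda\to\infty$. As $k\to\infty$, uniformly in $x\in(0,1]$, we have $r_k(x)\sim\rho_k(x)$, and the infimum defining $r_k(x)$ is attained.*

*Proof.* Since $\mathbb E|\Gamma_m-\lambda|\ge|m-\lambda|$, the minimum defining $G$ is attained and is positive. The function $G$ is 1-Lipschitz, and $G(0)=\mathbb E\Gamma_1=1$. For large $\lambda$, only values $m=\lambda+O(\sqrt\lambda)$ compete, and the central limit theorem gives the stated equivalent.

Put $\lambda=k(1-x)$. By passing to subsequences, it suffices to treat two cases.

Suppose that $\lambda$ converges to a finite limit, so that $x\to1$. For fixed $m$, the variable $k(1-B_{k,m})$ converges in law to $\Gamma_m$, and the means converge. The mean $km/(k+m)$ also shows that only boundedly many $m$ compete. Hence $k\,r_k(x)-G(\lambda)\to0$.

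Suppose that $\lambda\to\infty$, and put $\zeta=x\sqrt{(1-x)/k}$. Then $\zeta=o(\min(x,1-x))$. Consider any $m$ for which the mean $k/(k+m)$ is $x+O(\zeta)$. Then $m\sim\lambda/x\to\infty$, so $B_{k,m}$ is asymptotically normal, and its variance is $(1+o(1))\zeta^2$. This gives
$$\mathbb E|B_{k,m}-x|\ge(1-o(1))\zeta\sqrt{2/\pi}.$$
Equality holds asymptotically for $m=\lceil\lambda/x\rceil$, whose bias is at most $x^2/k=o(\zeta)$. Values of $m$ with bias exceeding $\zeta$ cannot compete. Finally, $\zeta\sqrt{2/\pi}\sim\rho_k(x)$.

In both cases $r_k(x)=o(x)$, whereas $\mathbb E|B_{k,m}-x|\to x$ as $m\to\infty$. The infimum is therefore attained. □

The properties of $G$ imply, uniformly in $x$,
$$c\,\frac xk\sqrt{1+k(1-x)}\le\rho_k(x)\le C\,\frac xk\sqrt{1+k(1-x)},\qquad\frac{\rho_{k'}(x)}{\rho_k(x)}\to1\ \text{ as }\frac{k'}k\to1.\tag{6}$$

### 3.2 Upper Bound

We first show that witnesses exist and are accurate. The parameters $k,b,m,M,w$ are those of Section 1.3.

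**Proposition 3.4.** *Let $s\to\infty$. The following holds uniformly over $n$ and $x\in(0,1]$ with $nx\ge e^s$. There is an event $\Omega\in\mathcal F$ of probability $1-O(s^{-4})$ on which at least $nxe^{-s}$ vertices are $(s,x)$-witnesses, and every witness $v$ satisfies:*

1. *$\mathbb E[|U_v-x|\mid\mathcal F]\le(1+o(1))\rho_k(x)$;*
2. *if $b\ge2$, then $N_v\ge(1-o(1))k/w$ and $\mu(v)=w\,(1+O(k^{-2/3}))$.*

*Whether or not $\Omega$ occurs, every witness satisfies $\mathbb E[|U_v-x|\mid\mathcal F]\le x\ln s+2|\Pi|/n$.*

*Proof.* **Parameters.** We have $M\sim k/x$. If $b=1$, this follows from $|k/M-x|\le r_k(x)=o(x)$. If $b\ge2$, then $x<1/\ln s$, so $w\sim x$ and $kb=o(k/x)$. The definition of $m$ then gives $m\geq2$ and $k/M\le w<k/(m-1)$, so $m\sim M\sim k/w$.

For large $s$, it follows in both cases that
$$\frac bM\ge\frac1{2s},\qquad\frac{2M}m\le4k,\qquad M\ge k,\qquad\frac nM\ge\frac{nx}{2k}\ge\frac{e^s}{2k}.$$

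Let $H$ be the event that $n_*\ge\sqrt{nM}$ and $|\Pi|\le\sqrt{n/M}$. By (4), $\mathbb P(H^c)=O(s^{-4})$. On $H$, Lemma 1.1 shows that all vertices with $\min(N_v,\hat N_v)\le2M$ lie outside $\Pi$, and that $|\mu-\hat\mu|\le1/M$ everywhere. Let $\Omega$ be the event that $H$ holds and there are at least $nxe^{-s}$ witnesses.

**Existence.** Let $q=\lfloor n/M\rfloor$. Call $z$ *suitable* if it is a non-root leaf of $T_q$ with $M\le N_z\le2M$ and $\mu(z)\le k^{1/3}/M$.

By Lemma 2.2 with $R=\xi=1$, the expected number of vertices with $N_z\ge M$ and $\mu(z)>k^{1/3}/M$ is at most $Cq\exp(-k^{1/3})$. Together with Lemma 2.3 and Markov's inequality, this gives at least $cq$ suitable vertices with probability $1-O(s^{-4})$.

Condition on $T_q$ and on the counts in the proof of Lemma 2.3. These determine which vertices are suitable, and the subtrees of those vertices are independent planted trees. In one such subtree, count the descending paths $z=u_k,u_{k-1},\dots,u_0$ whose true subtree sizes lie in the windows of (2).

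By Lemma 2.1 and the monotonicity of $h$, the expected count is at least $(\theta b/M)^k$. The count never exceeds $2M/m$, because different endpoints have disjoint subtrees of size at least $m$. Such a path therefore exists with probability at least
$$\frac1{4k}\Big(\frac\theta{2s}\Big)^k\ge\exp\big(-s+k\sqrt{\ln s}-Ck\big).$$
When there are at least $cq$ suitable vertices, the number of successful subtrees is a sum of independent indicators with mean at least $e^k\,nxe^{-s}\ge e^k$. By Chebyshev's inequality, it exceeds $nxe^{-s}$ with probability $1-O(e^{-k})$. On $H$, each endpoint $u_0$ is a witness. Hence $\mathbb P(\Omega^c)=O(s^{-4})$.

**Accuracy.** Work on $H$, conditionally on $\mathcal F$, and let $v$ be any witness. Its path is a true line of ancestors, and $z=u_k$ satisfies $\mu(z)\le3k^{1/3}/M$.

Suppose that $b=1$. By Lemmas 3.1 and 3.2, $U_v=B+(1-B)U_z$, where $B$ has law Beta$(k,m)$ and is independent of $U_z$. Thus
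$$\mathbb E[|U_v-x|\mid\mathcal F]\le r_k(x)+\frac mM\cdot\frac{3k^{1/3}}M .$$
With $\lambda=k(1-x)$, we have $km/M\le\lambda+k\,r_k(x)\le C(1+\lambda)$. Hence $m/M\le\sqrt{m/M}\le C\sqrt{(1+\lambda)/k}$. By (6), the last term of the display is $O(k^{-1/6}\rho_k(x))$, which proves item 1.

Suppose that $b\ge2$. The sum $\sum_{i<k}1/N_{u_i}$ lies between $S(m+b)$ and $S(m)$, and $S(m)\le w<S(m-1)$. The function $S$ is decreasing and satisfies $S(l)-S(l+b)\le1/l$. Therefore
$$|\mu(v)-w|\le 3/m+3k^{1/3}/M=O(wk^{-2/3}).$$
Since $N_v\ge m$, this proves item 2.

In Lemma 3.1, all coefficients of $t_v$ are at most $1/m$. Its variance lies between $k/M^2$ and $\mu(v)/m$, both equivalent to $w^2/k$. By Lindeberg's theorem, $\sqrt k\,(t_v-w)/w$ is asymptotically standard normal, and its second moment is bounded. Item 1 follows from $|U_v-x|\le|t_v-w|$ and $w\sqrt{2/(\pi k)}\sim\rho_k(x)$.

**The last claim.** If $b=1$, then $|U_v-x|\le1\le x\ln s$. If $b\ge2$, then (2) gives $\hat\mu(v)\le w+2k^{1/3}/M\le2x$. By Lemma 1.1, the conditional risk is at most $x+\mu(v)\le3x+2|\Pi|/n$. □

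For the rest of this section, let $j\le n$, and let $\mathcal J\subset[j/2,j]$ be a set of $K\ge1$ ranks. Put
$$s=\ln(j/K),\qquad\kappa=s/\ln s .$$
Limits are taken as $j/K\to\infty$, uniformly in $n$ and $\mathcal J$. For $i\in\mathcal J$, (6) gives $n\rho_\kappa(i/n)\ge cj/\kappa$, and we have $\sqrt j=o(j/\kappa)$. By (5), it thus suffices to prove the next two theorems with $\mathbb E|nU_{\hat\tau(i)}-i|$ in place of $Q_i(\hat\sigma)$.

**Theorem 3.5.** *Apply the witness rule to the pairs $(s-\ln2,\ i/n)$, $i\in\mathcal J$. Let $\hat\sigma$ give rank $i$ to the selected vertex $v_i$ and assign the other ranks at random. As $j/K\to\infty$,*
$$\sum_{i\in\mathcal J}Q_i(\hat\sigma)\le(1+o(1))\sum_{i\in\mathcal J}\frac i\kappa\,G\Big(\kappa\Big(1-\frac in\Big)\Big).$$

*Proof.* Let $\Omega_i$ be the event of Proposition 3.4 for rank $i$. On this event there are at least $2ie^{-s}\ge K$ witnesses, so $v_i$ is a witness. The contribution of $\Omega_i$ to $\mathbb E|nU_{v_i}-i|$ is therefore at most $(1+o(1))\,n\rho_\kappa(i/n)$.

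The event that $\Omega_i$ fails and the rule still finds a witness contributes at most $O(js^{-4}\ln s)+2\mathbb E|\Pi|=o(j/\kappa)$.

It remains to treat the ranks at which the rule resorts to $\mathcal C_K$. We claim that
$$\mathbb E\sum_{v\in\mathcal C_K}\sigma(v)^2\le CKj^2.\tag{7}$$
For $j<r\le n$, put $M_r=\lceil n/\sqrt{rK}\rceil$. Then $M_r\ge e^{s/2}$ and $n/M_r\ge\sqrt{rK}/2\ge Ke^{s/2}/2$. By Lemmas 2.3 and 1.1, at least $K$ vertices have $\hat N_v\ge M_r$, except with probability $Ce^{-c\sqrt r}$. In that case, $\tau(r)\in\mathcal C_K$ forces $N_{\tau(r)}\ge M_r$, again by Lemma 1.1.

The variable $N_{\tau(r)}-1$ is a Pólya urn count. Its $p$-th factorial moment is at most $n^p(\theta)_p/(r-2\gamma)_p\le p!\,(3n/r)^p$. Hence $\mathbb EN_{\tau(r)}^8\le C(n/r)^8$, and
$$\mathbb P(\tau(r)\in\mathcal C_K)\le C(K/r)^4+Ce^{-c\sqrt r}.$$
Multiplying by $r^2$ and summing proves (7), since the vertices with $\sigma(v)\le j$ contribute at most $Kj^2$.

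The expected number of ranks at which the rule resorts to $\mathcal C_K$ is $O(Ks^{-4})$. Given $\mathcal F$ and $\sigma$, each costs at most $\sigma(v_i)+j$ in expectation. By (7) and the Cauchy–Schwarz inequality, their total cost is $O(Kjs^{-2})=o(Kj/\kappa)$. □

### 3.3 Lower Bound

**Theorem 3.6.** *As $j/K\to\infty$, uniformly over label-invariant estimators, even those given $a$ and the two roots,*
$$\sum_{i\in\mathcal J}Q_i(\hat\sigma)\ge(1-o(1))\sum_{i\in\mathcal J}\frac i\kappa\,G\Big(\kappa\Big(1-\frac in\Big)\Big).$$

*Proof.* Fix $\varepsilon\in(0,1)$, and put $k=\lceil(1+\varepsilon)\kappa\rceil$ and $R=s^2$. Call $v$ *exceptional* if $N_v\ge n/(4j)$ and $\nu_R(v)>k$. By (3), the expected number of exceptional vertices is at most $Ke^{-\varepsilon s/2}$ for large $s$.

Let $i\in\mathcal J$ and $x=i/n$. We show that every non-exceptional vertex satisfies
$$\mathbb E[|U_v-x|\mid\mathcal F]\ge(1-o(1))\rho_k(x).\tag{8}$$

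If $v$ is a root, the left side equals $x$. If $v$ is not a root and $N_v<n/(4j)$, then $t_v\ge E_v/N_v$ gives $\mathbb P(U_v\le2x\mid\mathcal F)\le2xN_v\le1/2$. The left side is then at least $x/2$. Both cases imply (8), because $\rho_k(x)=o(x)$.

In the remaining case, $N_v\ge1/(8x)$ and $\nu_R(v)\le k$. Let $X_v=\sum_{u\in A_R(v)}E_u/N_u$. By (1) and Lemma 3.2, the law of $1-e^{-X_v}$ is a mixture of the laws Beta$(k,m)$. Its expected distance to $x$ is therefore at least $r_k(x)$. By (1) again, its expected distance to $U_v$ is at most
$$\frac{k}{RN_v}\le\frac{8kx}{s^2}=o(x/k).$$
Lemma 3.3 and (6) now give (8).

The vertices $\hat\tau(i)$ are distinct and $\mathcal F$-measurable, and $n\rho_k(i/n)\le j$ for large $s$. Hence
$$\sum_{i\in\mathcal J}\mathbb E|nU_{\hat\tau(i)}-i|\ge(1-o(1))\sum_{i\in\mathcal J}n\rho_k(i/n)-jKe^{-\varepsilon s/2}.$$
The last term is $o(Kj/\kappa)$. We conclude by letting $\varepsilon\to0$ and using (6). □

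Taking $\mathcal J=\{j\}$ in Theorems 3.5 and 3.6 gives the first formula of the introduction.

**Remark (number of ranks).** As $j\to\infty$, the average of $Q_i/i$ over $\mathcal J$ can be made to vanish if and only if $K=o(j)$. Sufficiency follows from Theorem 3.5. If $K\ge\varepsilon j$, apply Theorem 3.6 to every subset of $\mathcal J$ of size $\lfloor\varepsilon'j\rfloor$, for a small fixed $\varepsilon'\le\varepsilon$. Averaging over these subsets gives a positive constant lower bound.

## 4 Partial Reconstruction

An estimator now outputs distinct vertices $v_1,\dots,v_K$. Its risk is
$$\binom K2^{-1}\,\mathbb E\,\#\{i<i':\sigma(v_i)>\sigma(v_{i'})\},$$
and $I^*_{n,K}$ is the infimum of this risk over label-invariant estimators. Recall that $\Lambda=\ln(n/K)$. The assumption $(\ln n)^7\le K=o(n)$ gives $\Lambda\to\infty$ and $K\ge\Lambda^7$.

### 4.1 Upper Bound

Later periods contain more vertices, and hence more accurate witnesses. We therefore place the targets more densely there, on a logarithmic time scale.

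**Theorem 4.1.** *If $(\ln n)^7\le K=o(n)$, then $I^*_{n,K}\le(3/\sqrt\pi+o(1))\sqrt{\ln\Lambda}\,/\Lambda^{3/2}$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Constants in this proof may depend on $\varepsilon$. Put $\omega=(1-\varepsilon)^{3/2}-\varepsilon^{3/2}$, and for $1\le i\le K$ define
$$y_i=\Lambda\big(\varepsilon^{3/2}+\omega i/K\big)^{2/3},\qquad w_i=e^{y_i-\Lambda},\qquad x_i=1-e^{-w_i},\qquad s_i=y_i-1 .$$
Apply the witness rule to the pairs $(s_i,x_i)$.

We have $\varepsilon\Lambda\le y_i\le(1-\varepsilon)\Lambda$. For large $n$, it follows that $nx_ie^{-s_i}\ge K$, and that the parameters of Section 1.3 satisfy $b_i\ge2$ and $k_i\sim y_i/\ln\Lambda$. Let $\Omega_i$ be the event of Proposition 3.4, on which $v_i$ is a witness. Pairs for which $\Omega_i\cap\Omega_{i'}$ fails contribute $O(\Lambda^{-4})$ to the risk.

Fix $i<i'$ and condition on $\mathcal F$, on the event $\Omega_i\cap\Omega_{i'}$. Set
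$$\beta=\frac{2\omega\Lambda^{3/2}}{3K\sqrt{\ln\Lambda}},\qquad\Delta=y_{i'}-y_i,\qquad d=(i'-i)\beta=\int_{y_i}^{y_{i'}}\sqrt{\frac y{\ln\Lambda}}\,dy .$$
Then $\beta\to0$ and $\Delta\sqrt{k_i}\ge cd$. Moreover, $\Delta\sqrt{k_i}\sim d$ when $d$ is bounded. Fix a large number $A$.

Suppose first that $1/A\le d\le A$. By Lemma 3.1, the variable $\sqrt{k_i}\,(t_{v_{i'}}-t_{v_i})/w_i$ is a linear combination of independent exponentials. By item 2 of Proposition 3.4, its coefficients are $o(1)$ and its mean is $d+o(1)$. Its variance is at most $2+o(1)$, since $\operatorname{Var}(t_v\mid\mathcal F)\le\mu(v)/N_v$ and the terms of common ancestors cancel.

Apply Lindeberg's theorem along subsequences on which $d$ and the variance converge. With $\mathcal N$ a standard normal variable, the inversion probability is at most $\mathbb P(\sqrt2\,\mathcal N>d)+o(1)$, uniformly in this range of $d$.

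Suppose next that $d>A$. Chernoff's bound for sums of exponentials gives
$$\mathbb P\big(|t_v-\mu(v)|\ge\eta\mu(v)\mid\mathcal F\big)\le2e^{-\eta^2N_v\mu(v)/8},\qquad0<\eta\le1 .$$
An inversion forces $t_{v_i}\ge w_ie^{\Delta/2}$ or $t_{v_{i'}}\le w_{i'}e^{-\Delta/2}$. The relative biases are $O(k_i^{-2/3})=o(\min(\Delta,1))$. The inversion probability is therefore at most $4e^{-cd^2}+4e^{-c\Lambda/\ln\Lambda}$.

For $d<1/A$, bound the probability by 1. Since $\int_0^\infty\mathbb P(\sqrt2\,\mathcal N>u)\,du=1/\sqrt\pi$, summing over all pairs bounds the risk by
$$\frac2{(K-1)\beta}\Big(\frac1{\sqrt\pi}+\frac1A+4\int_{A-1}^\infty e^{-cu^2}du+o(1)\Big)+O(\Lambda^{-4}).$$
The prefactor is equivalent to $3\sqrt{\ln\Lambda}/(\omega\Lambda^{3/2})$. Let $A\to\infty$ and then $\varepsilon\to0$. □

### 4.2 Lower Bound

We first show that points crowded into an interval must form many close pairs. The proof uses the decomposition into triangular kernels that underlies Pólya's criterion for characteristic functions.

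**Lemma 4.2a.** *Let $Y=\ln(\Gamma_k/\Gamma'_k)$ for independent Gamma variables of shape $k$. Let $\eta\geq0$ and $g(d)=\mathbb P(Y>d+\eta)$. If $k\to\infty$ and $\eta\sqrt k\to0$, then, uniformly over $p\geq1$, $\ell\ge1$ and points $z_1,\dots,z_p$ in an interval of length $\ell$,*
$$\sum_{i,i'=1}^pg(|z_i-z_{i'}|)\ge(1-o(1))\frac{2p^2}{\ell\sqrt{\pi k}} .$$

*Proof.* The density of $Y$ is proportional to $\cosh(y/2)^{-2k}$, which decreases on $[0,\infty)$. Thus $g''\ge0$ there, and $g(d)=\int_0^\infty(r-d)_+\,g''(r)\,dr$. By the Cauchy–Schwarz inequality,
$$\sum_{i,i'}(r-|z_i-z_{i'}|)_+=\int\Big(\sum_i\mathbb 1_{[z_i,z_i+r]}\Big)^2\ge\frac{p^2r^2}{\ell+r}\ge p^2\Big(\frac{r^2}\ell-\frac{r^3}{\ell^2}\Big).$$
Integration by parts gives $\int_0^\infty r^2g''=2\mathbb E(Y-\eta)_+$ and $\int_0^\infty r^3g''=3\mathbb E(Y-\eta)_+^2$.

The variable $\sqrt k\,Y$ converges in law to $\sqrt2\,\mathcal N$ and has bounded second moment. The first integral is therefore equivalent to $2/\sqrt{\pi k}$, and the second is $O(1/k)$. □

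**Theorem 4.2.** *If $(\ln n)^7\le K=o(n)$, then $I^*_{n,K}\ge(3/\sqrt\pi-o(1))\sqrt{\ln\Lambda}\,/\Lambda^{3/2}$. This remains true for estimators given $a$ and the two roots.*

*Proof.* **Classes.** Fix an integer $L\geq1$, and put $R=\Lambda^3$ and $\eta=\Lambda^{-1/2}$. For a non-root vertex $v$, let $y_v=\ln(n/(KN_v))$, which is at most $\Lambda$. For $0\le i\le L$, *class $i$* consists of the listed non-root vertices with
$$\frac{(i-1)\Lambda}L<y_v\le\frac{i\Lambda}L\qquad\text{and}\qquad\nu_R(v)\le k_i:=\Big\lceil\frac{(i+1)\Lambda}{L\ln\Lambda}\Big\rceil .$$
Let $K_i$ be its size.

By Lemma 2.2, the expected number of non-root vertices with $y_v\le-\Lambda/L$ is at most $Ke^{-\Lambda/L}$. By (3), the expected number with $y_v\le i\Lambda/L$ and $\nu_R(v)>k_i$ is at most $Ke^{-\Lambda/L+o(\Lambda)}$. Hence
$$\mathbb E\sum_iK_i=(1-o(1))K.\tag{9}$$
We now condition on $\mathcal F$ and count the inversions within class $i$.

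**Reduction to independent times.** Let $X_v=\sum_{u\in A_R(v)}E_u/N_u$. We have $X_v\ge E_v/N_v$, and $E_v$ is independent of $t_v-X_v$. By (1),
$$\mathbb P(t_v>e^\eta X_v)\le\mathbb P\big(E_v<N_v(t_v-X_v)/\eta\big)\le\frac{k_i}{R\eta}=o(\Lambda^{-3/2}).$$
If $v$ is listed before $v'$, the pair is thus inverted with probability at least $\mathbb P(X_v>e^\eta X_{v'})-o(\Lambda^{-3/2})$.

The variables $X_v$ and $X_{v'}$ are independent unless $A_R(v)$ and $A_R(v')$ share a vertex $u$. In that case $v'$ lies fewer than $k_i$ generations below $u$, and $N_{v'}\ge N_u/R$. Each generation contains at most $R$ such vertices, and there are at most $k_i$ choices of $u$ for a given $v$. The number of dependent pairs is therefore at most $Kk_i^2R\le K\Lambda^5\le K^2\Lambda^{-2}$.

**A common noise factor.** Pad the sum $X_v$ with zero coefficients so that it has exactly $k_i$ terms. The sum of $k_i$ independent standard exponentials is independent of their proportions. Hence
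$$X_v\overset d=\Gamma_{k_i}\,e^{z_v},\qquad e^{z_v}=\sum_{u\in A_R(v)}\frac{W_u}{N_u},$$
where $W$ is uniform on the simplex with $k_i$ coordinates and is independent of $\Gamma_{k_i}$.

Take these representations independently for different $v$, and let $g$ be as in Lemma 4.2a with $k=k_i$. For an independent pair, in either order,
$$\mathbb P(X_v>e^\eta X_{v'})\ge\mathbb E\,g(|z_v-z_{v'}|).$$
The expected number of inversions in class $i$ is therefore at least
$$\frac12\,\mathbb E\sum_{v,v'}g(|z_v-z_{v'}|)-o(K^2\Lambda^{-3/2}),$$
where the error absorbs the dependent pairs and the diagonal terms.

We have $W_v/N_v\le e^{z_v}\le1/N_v$ and $\mathbb P(W_v<\Lambda^{-2})\le k_i\Lambda^{-2}=o(1)$. So each $z_v$ lies, with probability $1-o(1)$, in an interval of length $\Lambda/L+2\ln\Lambda$ that depends only on the class. Also $\eta\sqrt{k_i}\to0$.

Apply Lemma 4.2a to the points in this interval, and Jensen's inequality to their number. The expected number of inversions in class $i$ is at least
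$$(1-o(1))\frac{L\,K_i^2}{\Lambda\sqrt{\pi k_i}}-o(K^2\Lambda^{-3/2}).$$

**Summing over classes.** By the Cauchy–Schwarz inequality,
$$\sum_i\frac{K_i^2}{\sqrt{k_i}}\ge\frac{(\sum_iK_i)^2}{\sum_i\sqrt{k_i}}.$$
Take expectations, use (9) with Jensen's inequality, and divide by $\binom K2$. The risk is at least
$$(1-o(1))\,\frac2{\sqrt\pi}\,\frac{\sqrt{\ln\Lambda}}{\Lambda^{3/2}}\,\Big(\frac1L\sum_{i=0}^L\sqrt{\frac{i+1}L}\Big)^{-1}.$$
As $L\to\infty$, the Riemann sum tends to $2/3$, which gives the constant $3/\sqrt\pi$. □
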